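# Transit time and pressure profile of a Dahl rolling contact from one isolated, nondegenerate slip reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romano, Aamo, Krstić, Åslund, and Frisk estimate friction in rolling contact ODE-PDE systems from two leading-edge signals, taking the transport velocities and pressure profiles as known. This paper shows that the same signals determine those quantities too. The systems considered have Dahl friction, a $C^4$ input, and known lumped dynamics with square, invertible coupling matrices, as in the single-track vehicle. If a slip reversal is isolated and satisfies an explicit nondegeneracy condition, a short record around it determines the friction parameter, the transit time, and the entire stiffness-weighted pressure profile of the contact. For bounded slip and a known compact class of parameters with positive Lipschitz profiles, an optimization-based adaptive observer is then exact in finite time. Under noise of size $\varepsilon$, its errors in the three quantities are $O(\varepsilon)$, $O(\varepsilon^{1/3})$, and $O(\varepsilon^{1/6})$, and the last two exponents are optimal. For the benchmark vehicle near straight running, one small steering sinusoid suffices.

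## 1 Introduction

Distributed friction models describe a rolling contact by a transport equation for the bristle deflection, whose weighted integral drives the rigid body dynamics (Romano, Aamo, Åslund, and Frisk 2026a). The transport velocity is set by the contact length, and the weight by the stiffness and the vertical pressure. In a tire, these vary with load, inflation, and wear.

Romano, Aamo, Krstić, et al. (2026) designed an adaptive observer that recovers the states and finitely many friction parameters from the bristle velocity and acceleration at the leading edge. Their design needs the transport velocities and the pressure profiles, and the effect of a wrong velocity is examined only in simulation. The observer of Romano, Aamo, Åslund, and Frisk (2026b) also relies on a given contact model. This paper asks whether the boundary signals already contain that model. A negative answer would be plausible: the sensors never see the interior of the contact, the unknown includes a function, and a typical steering input has one or two frequencies. Indeed, the steady response of the linearized system to a sinusoid depends on only two real numbers per contact.

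Related work concerns mainly linear systems. Uncertain transport speeds are treated by Anfinsen and Aamo (2017) and Anfinsen, Holta, and Aamo (2020), and a scalar delay is identified in finite time by Wang and Diagne (2023). Convergence of functional parameters was obtained with distributed sensing and excitation hypotheses by Baumeister et al. (1997) and Orlov and Bentsman (2000). With a scalar output, Chattopadhyay, Sukumar, and Natarajan (2023) obtain convergence as the number of input frequencies tends to infinity. The closest idea is that of Orlov et al. (2003) and Belkoura (2005), who identify delays and convolution kernels by applying suitably non-smooth inputs. For an experiment starting from rest, uniqueness of a kernel also follows from the theorem of Titchmarsh (1926), without a stability estimate.

Here the input is smooth and the initial state is unknown. The excitation is supplied by the plant: at a slip reversal, the absolute value in the friction law creates a jump in the third derivative of the regressor, and transport carries this jump across the pressure profile. If the reversal is isolated and the jump is nonzero, this yields uniqueness and Lipschitz stability in a weak norm (Theorem 3.1). Under a priori bounds, it yields a finite-time observer with Hölder noise estimates (Theorem 3.2). Their exponents are optimal, and no Hölder estimate holds along smoothly forced periodic motions if the friction law is smoothed (Theorem 3.3). The analysis adapts the compactness-uniqueness method (Bardos, Lebeau, and Rauch 1992), and the observer follows the worst-case fitting approach of bounded-error estimation (Milanese and Vicino 1991).

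### Notation

The Euclidean norm is $|\cdot|$, and $\|g\|_I\triangleq\sup_I|g|$. Convolution is denoted by $*$, the jump of $g$ at a given time by $[g]$, and the Dirac mass at $t$ by $\delta_t$. Primes label a second set of parameters and never denote derivatives. Constants $C$ may depend on the known model data, on the numbers $\bar\tau,T,M$ introduced below, and on the true parameters and trajectory. They do not depend on the competing parameters, the noise, or the current time.

## 2 Problem statement

This section specifies the system, its unknowns, and the reversals used to identify them.

### 2.1 The ODE-PDE system and its unknowns

For $i\in\{1,\dots,n\}$ and $\xi\in(0,1)$, consider

$$
\begin{aligned}
&\dot X=A_1X+G_1F,\qquad v=A_2X+G_2U,\\
&\partial_tz_i+\tau_i^{-1}\partial_\xi z_i=-\theta_ia_i(v_i)z_i+2v_i,\qquad z_i(0,t)=0,\\
&F_i(t)=\int_0^1K_i(\xi)z_i(\xi,t)\,d\xi .
\end{aligned}\tag{1}
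$$

Here $X,v,F\in\mathbb R^n$ are the lumped state, the slips, and the forces, and $U$ is the input. The matrices and the functions $a_i(v)\triangleq|v|/\mu_i(v)$ are known. The unknown is
$$P\triangleq(\theta_i,\tau_i,K_i)_{i=1}^n,$$
which collects the friction parameters, the transit times, and the pressure profiles multiplied by the stiffnesses. System (1) is the Dahl subclass of the systems in Romano, Aamo, Krstić, et al. (2026), and contains their simulation example.

**Assumption 2.1.** The matrices $A_2$ and $G_1$ are invertible, $\mu_i\in C^3(\mathbb R;\mathbb R_{>0})$, and $U$ is known and of class $C^4$. The parameters are *admissible*: $\theta_i>0$, $0<\tau_i\le\bar\tau$ for a known $\bar\tau$, and $K_i\in C^0([0,1])$ does not vanish identically on any neighborhood of $\xi=1$.

Assumption 2.1 holds throughout. Set $B\triangleq A_2G_1$ and fix any $T>\bar\tau$.

Every initial state in $\mathbb R^n\times L^2((0,1);\mathbb R^n)$ generates a unique global mild solution (Romano, Aamo, Krstić, et al. 2026, Theorem 2.1 and Remark 1). Along it, $F$ is continuous, so $X,v\in C^1$. Define

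$$
c_i\triangleq\theta_ia_i(v_i),\qquad E_i(t)\triangleq\exp\int_0^tc_i,\qquad f_i\triangleq2v_iE_i .
$$

Define also the kernels

$$
k_i(s)\triangleq\frac{K_i(s/\tau_i)}{\tau_i},\qquad W_i(s)\triangleq\int_s^{\tau_i}k_i,\qquad s\in[0,\tau_i],
$$

both extended by zero. For $t\ge\bar\tau$, integration along characteristics and Fubini's theorem give

$$
z_i(\xi,t)=\frac1{E_i(t)}\int_0^{\xi\tau_i}f_i(t-s)\,ds,\qquad E_iF_i=W_i*f_i .\tag{2}
$$

Equivalently, $F=\mathscr F[P,v]$, where

$$
\mathscr F_i[P,v](t)\triangleq2\int_0^{\bar\tau}W_i(s)v_i(t-s)\exp\Bigl(-\theta_i\int_{t-s}^ta_i(v_i)\Bigr)ds .\tag{3}
$$

The kernel $W_i$ determines $\tau_i$ as the right endpoint of its support, and then $K_i$ by differentiation.

### 2.2 Measurements and informative reversals

The output $Y=(Y_1,Y_2)$ is that of Romano, Aamo, Krstić, et al. (2026), namely the first two material derivatives of $z$ at $\xi=0$:

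$$
Y_{1,i}=2v_i,\qquad Y_{2,i}=2\dot v_i-2\theta_ia_i(v_i)v_i .\tag{4}
$$

Let $d_j(t)\triangleq2\theta_j|\dot v_j(t)|/\mu_j(0)$ if $v_j(t)=0$, and $d_j(t)\triangleq0$ otherwise. Set

$$
J_i\triangleq3d_i\dot v_i-\sum_{j=1}^nB_{ij}d_jF_j .\tag{5}
$$

**Definition 2.1.** A time $t_0\ge3T$ is *informative for contact $i$* if:

- **(a) Isolation.** No slip vanishes on $[t_0-T,t_0)$, and each slip has finitely many zeros in $[t_0,t_0+T]$.
- **(b) Nondegeneracy.** $J_i(t_0)\ne0$.

**Remark 1.** Suppose that (a) holds and that only $v_j$ vanishes at $t_0$, with $\dot v_j(t_0)\neq0$. Then $t_0$ is informative for contact $j$ unless $3\dot v_j(t_0)=B_{jj}F_j(t_0)$. If $F_j(t_0)\ne0$, it is also informative for every other contact $i$ with $B_{ij}\ne0$. A reversal at one axle can therefore reveal the pressure profile of another.

## 3 Identifiability and adaptive observer design

The excitation produced by a reversal is quantified first. It is then used to identify the parameters and the states.

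### 3.1 Excitation generated by a reversal

**Lemma 3.1.** *Suppose that the slips have finitely many zeros in $[t_1,t_2]\subset[2\bar\tau,\infty)$. Then, in the sense of distributions on $(t_1,t_2)$,*

$$
f_i^{(4)}=\sum_t2E_i(t)J_i(t)\,\delta_t+R_i,\qquad R_i\in L^\infty(t_1,t_2),
$$

*where the sum runs over the zeros in $(t_1,t_2)$.*

*Proof.* Since $v\in C^1$, the functions $c_j$ are locally Lipschitz, $E_j\in W^{2,\infty}_{\rm loc}$, and $f_j\in C^1$. By (2), $F\in C^1$ on $[\bar\tau,\infty)$. On that interval, therefore, $X,v\in C^2$ and $f_j\in W^{2,\infty}_{\rm loc}$. The function $\Phi_j\triangleq W_j*f_j$ satisfies
$$\dot\Phi_j=W_j(0)f_j-k_j*f_j,$$
so $\Phi_j\in W^{3,\infty}_{\rm loc}\subset C^2$ on $[2\bar\tau,\infty)$.

The zeros divide $[t_1,t_2]$ into finitely many closed intervals. On each of them, $c_j=\pm\theta_jv_j/\mu_j(v_j)$ with a fixed sign. Hence $E_j\in C^3$, $F_j=\Phi_j/E_j\in W^{3,\infty}$, and $X,v\in W^{4,\infty}$ there. It follows that $c_j\in C^3$, $E_j\in C^4$, and $f_j\in W^{4,\infty}$ on each piece.

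It remains to compute the jumps at a dividing point. There $[\dot c_j]=d_j$, so $[\ddot E_j]=d_jE_j$. Since $E_jF_j\in C^2$ and both factors are $C^1$, this gives $[\ddot F_j]=-d_jF_j$. The identity $v^{(3)}=A_2A_1\ddot X+B\ddot F+G_2U^{(3)}$ then yields
$$[v_i^{(3)}]=-\sum_jB_{ij}d_jF_j .$$
By Leibniz's rule, $[\ddot f_i]=2v_id_iE_i=0$ and

$$
[f_i^{(3)}]=2E_i[v_i^{(3)}]+6\dot v_i[\ddot E_i]+2v_i[E_i^{(3)}].
$$

The last term vanishes, because either $v_i=0$ at the point or $c_i$ is $C^2$ near it. Thus $[f_i^{(3)}]=2E_iJ_i$. ∎

For a bounded kernel $W$ supported in $[0,\bar\tau]$, introduce its fourth primitive and the associated norm:

$$
V(s)\triangleq\int_0^s\frac{(s-x)^3}{6}W(x)\,dx,\qquad\|W\|_*\triangleq\|V\|_{[0,T]} .\tag{6}
$$

The next lemma is an excitation inequality, on one finite interval, for a functional parameter.

**Lemma 3.2.** *Let $t_0$ be informative for contact $i$, and set $I_0\triangleq[t_0-T+\bar\tau,t_0+T]$. Then every bounded $W$ supported in $[0,\bar\tau]$ satisfies*

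$$
C^{-1}\|W\|_*\le\|W*f_i\|_{I_0}\le C\|W\|_* .\tag{7}
$$

*Proof.* Translate $t_0$ to $0$. By Lemma 3.1, on $[-T,T]$,

$$
f_i(t)=g(t)+\sum_{l=0}^L\beta_l\frac{(t-s_l)_+^3}{6},\qquad0=s_0<s_1<\dots<s_L<T,
$$

where $\beta_0\ne0$ and $g\in W^{4,\infty}(-T,T)$. Extend $g$ to a compactly supported element of $W^{4,\infty}(\mathbb R)$. With $V$ as in (6), one has $W*f_i=\mathscr TV$ on $I_0$, where

$$
\mathscr T\triangleq\mathscr S+\mathscr C,\qquad\mathscr SV\triangleq\sum_l\beta_lV(\cdot-s_l),\qquad\mathscr CV\triangleq g^{(4)}*V .
$$

These operators act on $C^0(\mathbb R)$ and commute with translations.

For $b\in[\bar\tau,T)$, let $\mathcal V_b$ consist of the continuous functions that vanish on $(-\infty,0]$ and agree with a polynomial of degree at most three on $[b,\infty)$. It is a Banach space under $\|\cdot\|_{[0,T]}$, and this norm controls the supremum on every bounded interval. Since $V\in\mathcal V_{\bar\tau}$, the upper bound in (7) follows.

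*Compactness.* The operator $\mathscr C:\mathcal V_b\to C^0([0,T])$ is compact, by the continuity of translations of $g^{(4)}$ in $L^1$ and the Arzelà–Ascoli theorem. On functions that vanish for negative times and are observed on $[0,T]$, the operator $\mathscr S$ is $\beta_0$ times the identity plus a nilpotent operator, since all its other terms delay by at least $s_1$. Consequently,

$$
\|V\|_{[0,T]}\le C\bigl(\|\mathscr TV\|_{[0,T]}+\|\mathscr CV\|_{[0,T]}\bigr),\qquad V\in\mathcal V_b .
$$

Every bounded sequence in $\mathcal V_b$ whose images under $\mathscr T$ tend to zero uniformly on $[0,T]$ thus has a convergent subsequence. In particular, the space
$$\mathcal N_b\triangleq\{V\in\mathcal V_b\mid\mathscr TV=0\text{ on }[0,T]\}$$
has a compact unit ball and is finite-dimensional.

*Uniqueness.* Suppose that the lower bound in (7) fails. The preceding property then gives a nonzero $V\in\mathcal V_{\bar\tau}$ with $\mathscr TV=0$ on $[\bar\tau-T,T]$. Take $b=(\bar\tau+T)/2$. For each $h\in[0,b-\bar\tau]$, the translate $V(\cdot-h)$ belongs to $\mathcal V_b$, and its image vanishes on $[\bar\tau-T+h,T+h]\supset[0,T]$. All these translates therefore lie in $\mathcal N_b$. They are linearly independent, because their supports begin at distinct points. This contradicts $\dim\mathcal N_b<\infty$. ∎

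### 3.2 Parameter identification

Given continuous data $\bar Y$ and a candidate $P'$, set $\bar v\triangleq\bar Y_1/2$ and
$$w_j\triangleq\tfrac12\bar Y_{2,j}+\theta_j'a_j(\bar v_j)\bar v_j .$$
By (4), $w$ is the slip rate implied by the candidate. The residual $e[P',\bar Y]\triangleq(e_1,e_2)$ is defined by

$$
\begin{aligned}
e_1(t)&\triangleq\bar v(t)-\bar v(t-\bar\tau)-\int_{t-\bar\tau}^tw,\\
e_2&\triangleq w-A_2A_1A_2^{-1}(\bar v-G_2U)-G_2\dot U-B\mathscr F[P',\bar v].
\end{aligned}
$$

No measurement is differentiated. By (1), (3), and (4), the residual vanishes at time $t$ if $\bar Y$ is the output on $[t-\bar\tau,t]$ of a solution with parameters $P'$.

Fix $M>0$, and consider admissible candidates with $\theta_j'\le M$ and $|K_j'|\le M$ for all $j$. Since the $a_j$ are locally Lipschitz,

$$
\bigl|e[P',\bar Y](t)-e[P',Y](t)\bigr|\le C\|\bar Y-Y\|_{[t-\bar\tau,t]}\tag{8}
$$

whenever the norm on the right is at most one. Here $C$ depends on the trajectory only through a bound on $v$ over $[t-\bar\tau,t]$.

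**Theorem 3.1.** *Let $t_0$ be informative for contact $i$. Then every such candidate satisfies*

$$
|\theta-\theta'|+\|W_i-W_i'\|_*\le C\,\|e[P',Y]\|_{I_0}.\tag{9}
$$

*Moreover, let $Y'$ be the output of any solution of (1) on $I\triangleq[t_0-T,t_0+T]$ with parameters $P'$, the same input, and an arbitrary state at $t_0-T$. Then*

$$
|\theta-\theta'|+\|W_i-W_i'\|_*\le C\,\|Y-Y'\|_I .\tag{10}
$$

*In particular, for any admissible $P'$, the equality $Y=Y'$ on $I$ implies $\theta=\theta'$, $\tau_i=\tau_i'$, and $K_i=K_i'$.*

*Proof.* With the exact data $Y$, one has $w_j=\dot v_j+(\theta_j'-\theta_j)a_j(v_j)v_j$. Hence

$$
e_{1,j}(t_0)=(\theta_j-\theta_j')\int_{t_0-\bar\tau}^{t_0}a_j(v_j)v_j\,dt .
$$

The integral is nonzero by condition (a), so $|\theta-\theta'|\le C|e_1(t_0)|$. Next, uniformly on $I_0$,

$$
\begin{aligned}
e_2&=B\bigl(\mathscr F[P,v]-\mathscr F[P',v]\bigr)+O(|\theta-\theta'|),\\
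\mathscr F_i[P',v]&=E_i^{-1}\,(W_i'*f_i)+O(|\theta-\theta'|).
\end{aligned}
$$

Since $B$ is invertible, $\|(W_i-W_i')*f_i\|_{I_0}\le C\|e[P',Y]\|_{I_0}$. Lemma 3.2 now gives (9).

If $\|Y-Y'\|_I\le1$, then (10) follows from (8), (9), and $e[P',Y']=0$ on $I_0$. Otherwise it holds because its left-hand side is bounded. Finally, $M$ is arbitrary, and $W_i$ determines $(\tau_i,K_i)$. ∎

Theorem 3.1 covers profiles that vanish at the edges, such as the parabolic and Hertzian ones.

### 3.3 Adaptive observer

Estimates in stronger norms require a priori bounds. Let $\mathcal P_M$ be the set of parameters satisfying, for all $i$,

$$
M^{-1}\le\theta_i\le M,\quad M^{-1}\le\tau_i\le\bar\tau,\quad M^{-1}\le K_i\le M,\quad\operatorname{Lip}K_i\le M .\tag{11}
$$

For continuous measurements $\bar Y$ and $t\ge\bar\tau$, the observer is

$$
\begin{aligned}
\hat P(t)&\in\operatorname*{arg\,min}_{P'\in\mathcal P_M}\|e[P',\bar Y]\|_{[\bar\tau,t]},\\
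\hat X(t)&=A_2^{-1}\bigl(\bar v(t)-G_2U(t)\bigr),\\
\hat z_i(\xi,t)&=2\int_0^{\xi\hat\tau_i(t)}\bar v_i(t-s)\exp\Bigl(-\hat\theta_i(t)\int_{t-s}^ta_i(\bar v_i)\Bigr)ds .
\end{aligned}\tag{12}
$$

A minimizer exists, since $\mathcal P_M$ is compact for uniform convergence and the cost is continuous. For fixed $(\theta',\tau')$, the minimization over the profiles is convex. The observer needs neither the reversal times nor the noise level.

**Lemma 3.3.** *For $P,P'\in\mathcal P_M$,*

$$
|\tau_i-\tau_i'|\le C\|W_i-W_i'\|_*^{1/3},\qquad\|K_i-K_i'\|_{[0,1]}\le C\|W_i-W_i'\|_*^{1/6}.
$$

*Proof.* See Appendix A. ∎

**Theorem 3.2.** *Suppose that $P\in\mathcal P_M$, that $v$ is bounded on $\mathbb R_{\ge0}$, and that $t_0$ is informative for contact $i$. If $|\bar Y-Y|\le\varepsilon\le1$ on $[0,t]$, with $t\ge t_0+T$, then every choice of minimizer in (12) satisfies*

$$
\begin{aligned}
|X(t)-\hat X(t)|+|\theta-\hat\theta(t)|&\le C\varepsilon,\\
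|\tau_i-\hat\tau_i(t)|+\|z_i(\cdot,t)-\hat z_i(\cdot,t)\|_{[0,1]}&\le C\varepsilon^{1/3},\\
\|K_i-\hat K_i(\cdot,t)\|_{[0,1]}&\le C\varepsilon^{1/6}.
\end{aligned}
$$

*Without noise, all these estimates are exact from time $t_0+T$ onward.*

*Proof.* Since $e[P,Y]=0$, inequality (8) shows that the cost of $P$ is at most $C\varepsilon$, with $C$ independent of $t$. The same bound holds for the minimizer. As $I_0\subset[\bar\tau,t]$, a second use of (8) gives $\|e[\hat P(t),Y]\|_{I_0}\le C\varepsilon$. The parameter bounds follow from (9) and Lemma 3.3.

For the states, $X-\hat X=A_2^{-1}(v-\bar v)$. By (2), $z_i$ is given by the last formula in (12) with $(\theta_i,\tau_i,v_i)$ in place of $(\hat\theta_i,\hat\tau_i,\bar v_i)$. That formula is Lipschitz in these three arguments on bounded sets, uniformly in $(\xi,t)$. ∎

### 3.4 Optimality and the role of non-smoothness

The next result limits every estimator that uses only the input and the output on a given interval.

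**Theorem 3.3.** *Suppose that $P$ satisfies (11) with strict inequalities. Let $I=[t_1,t_2]$, and let $N\ge4$ be an integer for which one of the following holds:*

1. *$N=4$, $t_1\ge3\bar\tau$, and the slips have finitely many zeros in $[t_1-\bar\tau,t_2]$;*
2. *$t_1\ge N\bar\tau$, $U$ and the $\mu_j$ are $C^\infty$, and no slip changes sign on $[t_1-N\bar\tau,t_2]$;*
3. *$t_1\ge N\bar\tau$, $U$ is $C^\infty$, and the $a_j$ are replaced by nonnegative $C^\infty$ functions.*

*Then, for each $i$ and all small $\varepsilon>0$, there are $P'\in\mathcal P_M$ and a corresponding solution on $I$, with the same input, such that*

$$
\|Y-Y'\|_I\le\varepsilon,\qquad|\tau_i-\tau_i'|\ge C^{-1}\varepsilon^{2/(N+2)},\qquad\|K_i-K_i'\|_{[0,1]}\ge C^{-1}\varepsilon^{1/(N+2)} .
$$

*Proof.* In each case, $f_i^{(N)}$ is a finite measure on $(t_1-\bar\tau,t_2)$. In case 1, this is Lemma 3.1. In cases 2 and 3, each $c_j$ is a smooth function of $v_j$ on $[t_1-N\bar\tau,t_2]$. By (1) and (2), $v\in C^l([s,t_2])$ then implies $v\in C^{l+1}([s+\bar\tau,t_2])$ for $s\ge t_1-N\bar\tau$. Induction from $l=1$ gives $f_i\in C^N([t_1-\bar\tau,t_2])$.

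The idea is to lengthen the contact and to hide the added part by a pressure change near the trailing edge. Only $(\tau_i,K_i)$ is modified, and the index $i$ is dropped from the parameters and kernels. Choose $\phi_0,\dots,\phi_N\in C_c^\infty(-1,0)$ such that $\int x^l\phi_\nu(x)\,dx$ equals $1$ for $l=\nu$ and $0$ for the other $l\in\{0,\dots,N\}$. For small $\gamma,\ell>0$, set $\tau'\triangleq\tau+\gamma\ell^2$ and $k'\triangleq k+q$, where

$$
q(s)\triangleq k(\tau)\Bigl(\mathbf 1_{(\tau,\tau']}(s)-\sum_{\nu=0}^N\frac{(\gamma\ell)^{\nu+1}}{\nu+1}\,\phi_\nu\Bigl(\frac{s-\tau}\ell\Bigr)\Bigr).
$$

The profile $K'(\xi)\triangleq\tau'k'(\tau'\xi)$ is continuous and satisfies

$$
\operatorname{Lip}K'\le\operatorname{Lip}K+C\gamma+O(\ell),\qquad\|K'-K\|_{[0,1]}=\gamma\ell K(1)\|\phi_0\|_{\mathbb R}+O(\ell^2).
$$

Fixing $\gamma$ small therefore ensures that $P'\in\mathcal P_M$ for all small $\ell$.

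By construction, the moments of $q$ of orders $0,\dots,N$ vanish, and $\|q\|_{L^1}\le C\ell^2$. The $N$-th primitive $V_N$ of $W'-W$ is thus supported in $[\tau-\ell,\tau']\subset(0,\bar\tau)$ and bounded by $C\ell^{N+2}$. Hence

$$
\|(W'-W)*f_i\|_I=\|V_N*f_i^{(N)}\|_I\le C\ell^{N+2}.\tag{13}
$$

Start the second system at $t_1$ with $X'(t_1)=X(t_1)$ and
$$z_j'(\xi,t_1)=E_j(t_1)^{-1}\int_0^{\xi\tau_j'}f_j(t_1-s)\,ds .$$
If $v'$ is extended by $v$ before $t_1$, then $F'=\mathscr F[P',v']$ on $I$. The functional (3) has linear growth and is locally Lipschitz in the slip, uniformly on $\mathcal P_M$. Thus $v'$ is bounded independently of $\ell$, and (13) gives

$$
|F'(t)-F(t)|\le C\|X'-X\|_{[t_1,t]}+C\ell^{N+2},\qquad t\in I .
$$

Grönwall's inequality yields $\|X'-X\|_I+\|F'-F\|_I\le C\ell^{N+2}$. By (1) and (4), $\|Y'-Y\|_I\le C\ell^{N+2}$ as well. It remains to take $\ell=(\varepsilon/C)^{1/(N+2)}$. ∎

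Case 1, with the time origin moved to $t_1$, shows that the exponents $1/3$ for $\tau_i$ and $1/6$ for $K_i$ in Theorem 3.2 cannot be improved. For a periodic motion covered by case 2 or 3, the interval may be shifted by whole periods, so $N$ is arbitrary and *no* Hölder estimate holds. Thus smoothing $|v|$ into $\sqrt{v^2+\eta}$ removes the stability of the identification problem, however small $\eta>0$ is.

**Remark 2.** Uniqueness itself fails for constant slip, and for periodic reversals spaced more closely than the transit time. Let $0<h<\tau_i$, and suppose that $v_i(\cdot+h)=v_i$, or that $v_i(\cdot+h)=-v_i$ with $\mu_i$ even. Then $f_i(\cdot+h)=\kappa f_i$ for a constant $\kappa\ne0$. For any $\psi\in C_c^\infty(0,\tau_i-h)$, adding $\psi-\kappa\psi(\cdot-h)$ to $W_i$ leaves (2) unchanged. An infinite-dimensional family of profiles therefore shares the same trajectory for $t\ge\bar\tau$.

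## 4 Application to vehicle dynamics

Definition 2.1 is now verified for the benchmark of Romano, Aamo, Krstić, et al. (2026, Section 4).

### 4.1 The single-track model

The lumped state consists of the lateral velocity and the yaw rate, and $U$ collects the front and rear steering angles. The matrices are

$$
A_1=\begin{bmatrix}0&-v_x\\0&0\end{bmatrix},\quad A_2=\begin{bmatrix}1&l_1\\1&-l_2\end{bmatrix},\quad G_1=-\begin{bmatrix}1/m&1/m\\l_1/I_z&-l_2/I_z\end{bmatrix},
$$

and $G_2=-\operatorname{diag}\{v_x,v_x\}$. In terms of the contact length $L_i$, the stiffness $\sigma_i$, and the pressure $p_i$, one has $\tau_i=L_i/v_x$ and $K_i=L_i\sigma_ip_i$. The present $\theta_i$ is $\sigma_i$ times the friction parameter of that paper. If the vertical load $F_{zi}=L_i\int_0^1p_i$ is known, then $\sigma_i=F_{zi}^{-1}\int_0^1K_i$. In that case, $P$ determines friction, stiffness, contact length, and pressure separately.

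The benchmark values, in SI units, are $v_x=20$, $m=1300$, $I_z=2000$, $l_1=1$, $l_2=1.6$, $\mu_i\equiv1$, and

$$
\tau_1=0.0055,\quad\tau_2=0.0045,\quad K_1=680625\,e^{-0.1\xi},\quad K_2=1068210\,e^{-0.1\xi}.
$$

Let $D_i\triangleq2\int sW_i(s)\,ds=\tau_i^2\int_0^1\xi^2K_i\,d\xi$, so that $D_1\approx6.37$ and $D_2\approx6.69$. If only $v_i$ vanishes at $t_0$, then (3) gives $|F_i(t_0)|\le D_i\|\dot v_i\|_{[t_0-\tau_i,t_0]}$. Since $|B_{ii}|D_i<0.015$ for both axles, condition (b) holds whenever

$$
|\dot v_i(t_0)|>0.005\,\|\dot v_i\|_{[t_0-\tau_i,t_0]} .\tag{14}
$$

This criterion applies at every amplitude. It asks that the slip rate at the crossing exceed half a percent of its maximum over the preceding transit time.

### 4.2 Sinusoidal steering

**Corollary 4.1.** *Consider the benchmark vehicle with any $\theta_1,\theta_2>0$, and let $\tau_1\le\bar\tau<T=0.1$. Let $U(t)=(\rho\sin2t,0)$, and let the initial state have norm at most $\rho$. If $\rho>0$ is small enough, every sufficiently late zero of $v_i$ is informative for contact $i$. The output on any sufficiently late interval of two seconds determines $P$ among all admissible parameters.*

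*Proof.* For $t\ge\bar\tau$, (3) gives $F_i=2W_i*v_i+O(\|v\|^2_{[t-\bar\tau,t]})$. Set $H_i(s)\triangleq2\int W_i(x)e^{-sx}dx$. The linear part of the resulting retarded equation for $X$ has the characteristic function

$$
\chi(s)=s^2-(B_{11}H_1+B_{22}H_2)s+\frac{(l_1+l_2)^2}{mI_z}H_1H_2+\frac{v_x}{I_z}(l_2H_2-l_1H_1).
$$

Replacing $H_i(s)$ by $H_1(0)\approx3503$ and $H_2(0)\approx4498$ gives a polynomial $\chi_0(s)\approx s^2+13.66s+77.91$, with roots $s_\pm\approx-6.83\pm5.59\,\mathrm i$.

For $\operatorname{Re}s\ge0$, one has $|s-s_\pm|\ge\max\{6.8,\,0.77|s|\}$, $|H_i(s)|\le H_i(0)$, and $|H_i(s)-H_i(0)|\le D_i|s|$. Therefore

$$
|\chi(s)-\chi_0(s)|\le0.022|s|^2+0.31|s|\le\tfrac15|\chi_0(s)| .
$$

Thus $\chi$ has no roots in the closed right half-plane, and the linear equation is exponentially stable (Hale and Verduyn Lunel 1993).

By variation of constants, $x(t)\triangleq\|X\|_{[0,t]}$ satisfies $x\le C\rho+C(x+\rho)^2$, with $C$ independent of $\rho$. Continuity gives $x=O(\rho)$ uniformly in time for small $\rho$. Let $\rho v^\circ$ denote the steady sinusoidal slip of the linear equation. The same formula and (1) give, for some $\alpha>0$,

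$$
|v-\rho v^\circ|+|\dot v-\rho\dot v^\circ|\le C(\rho^2+\rho e^{-\alpha t}).\tag{15}
$$

Eliminating the yaw rate shows that the complex amplitudes $u_i$ of $v_i^\circ$ satisfy, at $s=2\mathrm i$,

$$
\Bigl(s^2+\Bigl(\frac{v_xl_2}{I_z}-B_{22}s\Bigr)H_2\Bigr)u_2=\Bigl(\frac{v_xl_1}{I_z}+B_{21}s\Bigr)H_1u_1 .
$$

The amplitudes cannot both vanish, since the forces, the lumped state, and then the steering amplitude would vanish too. As $H_i(2\mathrm i)$ is within $0.4\%$ of $H_i(0)$, both coefficients are nonzero and $\arg(u_2/u_1)\in(-0.27,-0.25)$. The zeros of each $v_i^\circ$ are therefore simple and $\pi/2$ apart, and zeros of different components are more than $0.12$ apart.

By (15), for small $\rho$ and large $t$, the zeros of $v_i$ are simple and correspond one-to-one to nearby zeros of $v_i^\circ$. They satisfy (a) and (14). Since $\pi/2+2T<2$, every late interval of length two contains a full window $[t_0-T,t_0+T]$ for each axle. Theorem 3.1 concludes the proof. ∎

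## 5 Conclusions

For Dahl contacts with invertible lumped coupling, the leading-edge signals around one isolated, nondegenerate slip reversal determine the friction parameters, the transit time, and the stiffness-weighted pressure profile. The stability of this identification comes from the corner of the friction law. For positive Lipschitz profiles, the optimal noise exponents are $1/3$ for the transit time and $1/6$ for the profile.

The constants are obtained by compactness and may be very large for short transit times, so no accuracy is claimed for existing tire sensors. Recursive implementations, bristle damping, coupled slip directions, and lumped dynamics that are only detectable remain to be studied.

## A Proof of Lemma 3.3

Drop the index $i$ and assume that $h\triangleq\tau'-\tau\ge0$. Put $\ell\triangleq\|W-W'\|_*^{1/6}$. If $\ell=0$, the transit times and profiles coincide. Since $\mathcal P_M$ is bounded, it suffices to treat small $\ell>0$, and in particular $\ell<\min\{1/(2M),T-\bar\tau\}$.

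Let $V$ be the fourth primitive of $W-W'$, and let $q\triangleq k'-k$. Then $V^{(5)}=q$ and $|V|\le\ell^6$ on $(0,T)$. Fix a nonnegative $\phi\in C_c^\infty(-1,1)$ with unit integral that is positive on $[0,1/2]$. For $x\in[\ell,\bar\tau]$, five integrations by parts give

$$
\Bigl|\frac1\ell\int q(s)\,\phi\Bigl(\frac{s-x}\ell\Bigr)ds\Bigr|\le C\ell^{-5}\|V\|_{[0,T]}\le C\ell .\tag{16}
$$

On $[0,\tau]$, the function $q$ is Lipschitz with constant at most $2M^3$. Applying (16) with $x\in[\ell,\tau-\ell]$ therefore yields $\|q\|_{[0,\tau]}\le C\ell$.

Now take $x=\tau$. The contribution of $s\le\tau$ to (16) is $O(\ell)$, by the bound just proved. Moreover, $q\ge1/(M\bar\tau)$ on $(\tau,\tau')$, and $q=0$ beyond $\tau'$. Hence $\min\{h/\ell,1/2\}\le C\ell$, which for small $\ell$ implies $h\le C\ell^2$. Finally, uniformly in $\xi\in[0,1]$,

$$
K'(\xi)-K(\xi)=\tau'k'(\tau'\xi)-\tau k(\tau\xi)=\tau q(\tau\xi)+O(h)=O(\ell).\qquad∎
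$$
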